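\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,natbib,algorithm,algpseudocode,hyperref}
\def\E{\mathbb{E}}
\def\cX{\mathcal{X}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Honest Data Fusion with Wasserstein Test-then-pool:\\ the Effective Size of a Historical Control Arm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trials with few concurrent controls often borrow historical ones, whose outcome distribution may have drifted. A confidence set is honest if it retains its coverage whatever the drift. With $m$ concurrent controls, borrowing cannot shrink an honest confidence set below the order $m^{-1/2}$ for a mean effect. This also holds for distributional effects measured by the Kolmogorov--Smirnov distance or by a fixed bounded kernel.

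We show that borrowing gives polynomial gains in Wasserstein distance, and we determine their size. Let outcomes lie in $[0,1]^d$, let the transport cost be $|x-y|_\infty^s$ with $0<s\le1$, and suppose $\kappa=d/s>2$. We construct a test-then-pool confidence ball for the distributional treatment effect that has finite-sample coverage for all distributions. Given $\ell$ historical controls at unknown distance $\delta$ from the current control population, its expected radius is of the order attained by a trial with
\[
N=\max\big\{m,\ \min\big(\ell,\ m^2,\ m^{\kappa/2},\ m^{1-1/\kappa}/\delta\big)\big\}
\]
concurrent controls, up to a logarithmic factor if $\kappa=4$. In the worst case over drifts of size at most $\delta$, no honest procedure does better, apart from a squared logarithm in the last entry when $m^{-1-1/\kappa}<\delta<m^{-1/\kappa}$. In particular, for $\kappa>4$, order $\sqrt n$ concurrent controls are necessary and sufficient to match a balanced trial with $n$ treated units, when at least $n$ compatible historical controls are available.
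\end{abstract}

\section{Introduction}
\label{sec:intro}

Randomization supplies a control arm that can be trusted, but that arm is often expensive to recruit. Controls from earlier studies are cheaper and more plentiful, although they may come from a different population. The test-then-pool (TTP) approach compares the two control groups and merges them if they appear compatible \citep{viele2014}. \citet{li2020} carry out this comparison with an equivalence test, so that merging requires evidence of similarity.

For scalar effects, little can be gained in this way if validity is required under arbitrary drift. Borrowing cannot improve on a uniformly most powerful test \citep{kopp2020}, and confidence intervals cannot adapt to an unknown bias \citep{chen2021}. One response is to assume a bound on the drift, as \citet{kimura2026} do with a Wasserstein ambiguity set. The bound then has to come from outside the trial.

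\citet{yang2026} move TTP from means to whole distributions. They use an equivalence test based on the maximum mean discrepancy (MMD), and give asymptotic guarantees for a fixed equivalence margin. They leave open margins that shrink with the sample size, margins chosen from the data, and the use of the Wasserstein distance. Behind these problems lies one question. \emph{How many historical controls can $m$ concurrent controls vouch for, and how does that number fall as the populations drift apart?}

We answer this question for the Wasserstein distance on a cube, measuring the value of the historical data by the radius of an honest confidence ball. The link between such balls and minimax testing is classical \citep{baraud2004,robins2006}. \citet{deo2023} use it for adaptation to smoothness in Wasserstein loss, and also find dimension four to be critical. Tests of \emph{exact} equality against Wasserstein alternatives are studied by \citet{doba2011}, \citet{deng2017} and \citet{tang2023}. At the other extreme, \citet{nilesweed2022} show that the distance itself is almost as hard to estimate as the distribution. The two ends of our formula have the orders that these works suggest.

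The main difficulty is the range in between, where the controls are close but unequal. This is a tolerant testing problem. It has been studied in total variation by \citet{canonne2022} and for $\ell_p$ norms by \citet{kania2025}. To our knowledge its Wasserstein rate was unknown. Applying a total variation bound at each scale loses a polynomial factor, because it ignores how far mass must travel in order to accumulate in one place.

The contributions are as follows. The first three assume outcomes in $[0,1]^d$ and an effective dimension $\kappa>2$, and nothing about the distributions.
\begin{itemize}
\item A TTP confidence ball with finite-sample coverage. It needs no prespecified margin, and its radius adapts to the drift (Theorem~\ref{thm:upper}).
\item A lower bound for all honest procedures. It matches up to logarithmic factors, and up to constants if $\kappa\ne4$ and the drift is small or large (Theorem~\ref{thm:lower}).
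\item The smallest usable equivalence margin for a large historical sample, to the same precision (Corollary~\ref{cor:margin}).
\item A limit valid for every integral probability metric: an honest radius cannot be much smaller than the sampling error of $4m^2$ controls (Proposition~\ref{prop:limits}). The Wasserstein distance attains this limit when $\kappa>4$.
\end{itemize}

Section~\ref{sec:background} sets up the problem. Section~\ref{sec:method} presents the procedure and the main results, and Section~\ref{sec:discussion} discusses what remains open. All proofs are in the appendices.

\section{Background}
\label{sec:background}

Let $Q_c,Q_h,Q_t$ be the outcome distributions of the current controls, the historical controls and the treated units, on a space $\cX$. We observe independent i.i.d.\ samples of sizes $m,\ell,n$, with empirical measures $Q_c^m,Q_h^\ell,Q_t^n$. The pooled control is $Q_f^{m+\ell}=(mQ_c^m+\ell Q_h^\ell)/(m+\ell)$. Procedures may be randomized.

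\subsection{Distributional treatment effect}

The distributional treatment effect is the signed measure $\tau=Q_t-Q_c$. Given a class $\cF$ of bounded functions, put
\[
\|\tau\|=\sup_{f\in\cF}\Big|\int f\,d\tau\Big|,\qquad D(P,Q)=\|P-Q\|.
\]
We call $D(Q_c,Q_h)$ the \emph{drift}. Fix $\alpha\in(0,1/4]$. A ball with center $\hat\tau$ and radius $\hat R\ge0$ is \emph{honest} if
\begin{equation}
\Pr\big\{\|\hat\tau-\tau\|\le\hat R\big\}\ge1-\alpha\qquad\text{for all }(Q_c,Q_h,Q_t).
\label{eq:honest}
\end{equation}
Such a ball gives simultaneous intervals for the average effects on all transformed outcomes $f\in\cF$. It also gives a level-$\alpha$ causality test of $\cH_0:Q_c=Q_t$, which rejects when $\|\hat\tau\|>\hat R$.

\subsection{Wasserstein distance}

\begin{assumption}[Transport cost]
\label{ass:cost}
The outcome space is $\cX=[0,1]^d$. For some $s\in(0,1]$, the class $\cF$ consists of all $f$ with $|f(x)-f(y)|\le|x-y|_\infty^s$. The effective dimension $\kappa=d/s$ exceeds $2$.
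\end{assumption}

By Kantorovich duality, $D(P,Q)$ is then the smallest value of $\E|X-Y|_\infty^s$ over couplings of $P$ and $Q$, and $D\le1$. The assumption covers the usual distance $W_1$ for $d\ge3$, and scalar outcomes with $s<1/2$. The empirical measure of $N$ observations has worst-case error of order $N^{-1/\kappa}$ \citep{dudley1969,weed2019}. Throughout, $c$ and $C$ are positive constants that depend only on $(d,s,\alpha)$ and may change between occurrences.

\subsection{Existing equivalence-based TTP}

The fusion stage of \citet{yang2026} tests
\[
\cH_0^f:D(Q_c,Q_h)\ge\theta\qquad\text{against}\qquad\cH_1^f:D(Q_c,Q_h)<\theta .
\]
It merges when $\theta-D(Q_c^m,Q_h^\ell)$ exceeds a quantile of $D(Q_c^m,Q_c)+D(Q_h^\ell,Q_h)$. The margin must therefore exceed the sampling error of the current controls. A radius that allows for a bias of $\theta$ is then no smaller in order than the radius without borrowing. An honest gain requires certifying a margin \emph{below} this sampling error.

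\subsection{Warm-up: two limits for every distance}

The following bounds hold at each single distribution, even when the historical controls are perfect and unlimited.

\begin{proposition}[Limits of honest borrowing]
\label{prop:limits}
Let $\cF$ be any class of bounded functions, let $(\hat\tau,\hat R)$ be honest, and suppose $Q_c=Q_h=Q$. Then $\Pr\{\hat R\ge b\}\ge1/4$ in each of the following cases:
\begin{enumerate}
\item $b=\Var_Q(f)/(16\sqrt m)$ for some $f\in\cF$ with $|f|\le1$;
\item $\Pr\{D(Q^{4m^2},Q)\ge2b\}\ge7/8$, where $Q^{4m^2}$ is an empirical measure of $4m^2$ draws from $Q$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{pf:limits}. For the Kolmogorov--Smirnov distance, for MMD with a fixed bounded kernel, and for transport costs with $\kappa<2$, the current controls already have error $O(m^{-1/2})$. By the first case, borrowing cannot improve the rate for these distances. The second case is a birthday bound, and it caps the effective number of controls at order $m^2$.

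\section{Method}
\label{sec:method}

We work under Assumption~\ref{ass:cost}. The fusion stage computes an upper confidence bound $\hat\theta$ for the drift, and we pool when doing so gives the smaller radius. Write $\beta_N=4C_0N^{-1/\kappa}/\alpha$, where $C_0$ is the constant in Lemma~\ref{lem:grid}.

\begin{algorithm}[h]
\caption{Wasserstein TTP}
\label{alg:ttp}
\begin{algorithmic}[1]
\Require The three samples and the level $\alpha$.
\State If $\ell\ge2m$, compute $\hat\theta$ from \eqref{eq:theta}. Otherwise set $\hat\theta=1$.
\If{$\hat\theta+\beta_{m+\ell}<\beta_m$}
\State Return $\hat\tau=Q_t^n-Q_f^{m+\ell}$ and $\hat R=\beta_n+\beta_{m+\ell}+\hat\theta$.
\Else
\State Return $\hat\tau=Q_t^n-Q_c^m$ and $\hat R=\beta_n+\beta_m$.
\EndIf
\end{algorithmic}
\end{algorithm}

\subsection{Fusion test: multiscale equivalence testing}
\label{sec:fusion}

Suppose $\ell\ge2m$. The construction has four steps.

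\paragraph{Random grids.}
Following \citet{indyk2003}, draw $U$ uniformly from $[0,1)^d$. Divide the cube $[0,2)^d-U$, which contains $\cX$, into $k_j=2^{jd}$ dyadic \emph{cells of level $j$}. Put $h_j=2^{-js}=k_j^{-1/\kappa}$. The operator $P_j$ moves the mass in each level-$j$ cell to one point of that cell lying in $\cX$. Let $j_*$ be the largest $j$ with $k_j\le m$, and $J\ge j_*$ the largest with $k_j\le\min(\ell/2,m^2)$. Write $h_*=h_{j_*}$ and $k_*=k_{j_*}$.

\paragraph{Splitting cells.}
Each level-$j$ cell $I$ receives an integer $\omega_I$. For $j\le j_*$, put $\omega_I=1$. For $j_*<j\le J$, let $H_j(A)$ count how many of the first $k_j$ historical observations lie in $A$. Let $I_a$ be the level-$a$ cell containing $I$, and put
\begin{equation}
\omega_I=1+H_j(I)+\Big\lceil\frac{k_*}{k_j}\sum_{a=j_*}^{j}\Big(\frac{h_*}{h_a}\Big)^2\big(1+H_j(I_a)\big)\Big\rceil .
\label{eq:omega}
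\end{equation}
Cell $I$ is divided into $\omega_I$ \emph{bins}, and each observation in $I$ is sent to one of them independently and uniformly. The term $1+H_j(I)$ is the flattening device of \citet{dk2016}. The last term is new. It discounts cells near a large amount of historical mass, since a small drift can fill such cells cheaply.

\paragraph{A statistic for each level.}
Draw four independent $\Poi(M)$ sample sizes, with $M=m/4$. Use them to take two disjoint subsamples of the current controls, and two of the last $\lceil\ell/2\rceil$ historical controls. If either pair of sizes sums to more than $m$, stop and set $\hat\theta=1$. Otherwise let $X,X'$ and $Y,Y'$ be the current and historical counts in a bin. We use the statistic of \citet{dgkpp2021},
\[
\hat G_j=\sum_{\text{bins of level }j}\big(|X-Y|+|X'-Y'|-|X-X'|-|Y-Y'|\big),
\]
and write $\hat G_j^+$ for its positive part.

\paragraph{Combining levels.}
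Put $\eta=(\kappa-2)/4$, $e_0=0$ and $e_i=h_*(h_*/h_i)^\eta$ for $i\ge1$. Define
\[
\Phi_j(x)=\min\Big\{1,\ \frac{x+\sqrt{x\,(k_j+\sqrt{mk_j})}}{m}\Big\},\qquad
\varrho_m=\begin{cases}m^{-1/2},&\kappa<4,\\ m^{-1/2}\log(em),&\kappa=4,\\ m^{-2/\kappa},&\kappa>4.\end{cases}
\]
For a constant $C_1$ depending only on $(d,s,\alpha)$, the bound is
\begin{equation}
\hat\theta=C_1\Big[h_J+\varrho_m+\min_{0\le i\le j_*}\Big\{\big\|P_i(Q_c^m-Q_h^\ell)\big\|+e_i+\sum_{j=i+1}^Jh_j\Phi_j(\hat G_j^+)\Big\}\Big].
\label{eq:theta}
\end{equation}

\begin{theorem}[Validity and size of the drift bound]
\label{thm:fusion}
Suppose Assumption~\ref{ass:cost} holds, $\ell\ge2m$ and $C_1$ is large enough. For all $Q_c,Q_h$, writing $\delta=D(Q_c,Q_h)$, we have $\Pr\{\delta\le\hat\theta\}\ge1-\alpha/4$ and
\[
\E\hat\theta\le C\Big\{\ell^{-1/\kappa}+\varrho_m+\delta+\big(\delta/m^{1-1/\kappa}\big)^{1/\kappa}\Big\}.
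\]
\end{theorem}

The proof is in Appendix~\ref{pf:fusion}. Rejecting $\cH_0^f$ when $\hat\theta<\theta$ is valid simultaneously for all $\theta$, so the margin may be chosen after seeing the data.

\subsection{The overall procedure}

With the convention $1/0=\infty$, define the \emph{effective number of controls}
\begin{equation}
N(\delta)=\max\Big\{m,\ \min\Big(\ell,\ m^2,\ m^{\kappa/2},\ \frac{m^{1-1/\kappa}}{\delta}\Big)\Big\}.
\label{eq:N}
\end{equation}

\begin{theorem}[Honesty and adaptive radius]
\label{thm:upper}
Suppose Assumption~\ref{ass:cost} holds. For all sample sizes, the ball of Algorithm~\ref{alg:ttp} is honest. If $\kappa\ne4$, then for every $\delta\in[0,1]$ and every triple with $D(Q_c,Q_h)\le\delta$,
\[
\E\hat R\le C\big\{n^{-1/\kappa}+N(\delta)^{-1/\kappa}\big\}.
\]
If $\kappa=4$, this holds with the additional term $Cm^{-1/2}\log(em)$.
\end{theorem}

For the converse, put
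\[
\Lambda=\begin{cases}\log\big(e+\delta m^{1+1/\kappa}\big),&\delta<m^{-1/\kappa},\\1,&\delta\ge m^{-1/\kappa},\end{cases}
\]
and let $\bar N(\delta)$ be \eqref{eq:N} with its last entry multiplied by $\Lambda^2$. Note that $\Lambda$ is bounded when $\delta\le m^{-1-1/\kappa}$.

\begin{theorem}[Optimality]
\label{thm:lower}
Suppose Assumption~\ref{ass:cost} holds. For all sample sizes and every $\delta\in[0,1]$, every honest ball satisfies
\[
\sup_{(Q_c,Q_h,Q_t):\,D(Q_c,Q_h)\le\delta}\E\hat R\ \ge\ c\big\{n^{-1/\kappa}+\bar N(\delta)^{-1/\kappa}\big\}.
\]
\end{theorem}

The proofs are in Appendices~\ref{pf:upper} and~\ref{pf:lower}. The lower bound applies even to procedures tuned to one value of $\delta$, whereas Algorithm~\ref{alg:ttp} does not use $\delta$. Table~\ref{tab:regimes} shows the three regimes.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Drift & Effective number of controls & Determined up to\\
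\midrule
$\delta\le m^{-1-1/\kappa}$ & $m^2$ & a constant\\
$m^{-1-1/\kappa}<\delta<m^{-1/\kappa}$ & $m^{1-1/\kappa}/\delta$ & a factor $C\Lambda^2$\\
$\delta\ge m^{-1/\kappa}$ & $m$ & a constant\\
\bottomrule
\end{tabular}
\caption{The value of the historical sample when $\kappa>4$ and $\ell\ge m^2$.}
\label{tab:regimes}
\end{table}

\begin{remark}[Trial design]
Let $\kappa>4$ and $\ell\ge n$. With $m=\lceil\sqrt n\rceil$ and drift at most $m^{-1-1/\kappa}$, the expected radius is $O(n^{-1/\kappa})$, as in a balanced trial. Both requirements are of the right order. By Theorem~\ref{thm:lower}, this radius is unattainable if $m/\sqrt n\to0$, or if $m=\lceil\sqrt n\rceil$ and $\delta m^{1+1/\kappa}\to\infty$. Coverage does not depend on either requirement.
\end{remark}

\begin{remark}[Where the drift exponent comes from]
On a grid of $k\gg m$ cells, a large discrepancy shows up as about $m^2/k$ extra pairs of current controls sharing a cell. A nearby distribution can imitate these pairs with $m^2/k$ small clumps of mass $1/m$. Each clump must be gathered from a region of mass $1/m$, at a cost of $m^{-1/\kappa}$ per unit mass. The imitation therefore needs a drift of about $m^{1-1/\kappa}/k$, and solving for $k$ gives the last entry of \eqref{eq:N}. A scale-by-scale analysis charges only $k^{-1/\kappa}$ per unit mass, and gives the polynomially smaller value $(m/\delta)^{\kappa/(\kappa+1)}$.
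\end{remark}

\subsection{Choosing the equivalence radius}

Let $\theta^*(\delta)$ be the infimum of the margins $\theta$ for which some level-$\alpha$ test of $\cH_0^f$ merges with probability at least $3/4$ whenever the drift is at most $\delta$.

\begin{corollary}[Smallest usable margin]
\label{cor:margin}
Suppose Assumption~\ref{ass:cost} holds with $\kappa\ne4$, that $\ell\ge2m^2$, and that $\delta\le m^{-1/\kappa}$. Then
\[
c\,\bar N(\delta)^{-1/\kappa}\le\theta^*(\delta)\le C\,N(\delta)^{-1/\kappa}.
\]
\end{corollary}

The proof is in Appendix~\ref{pf:margin}. Thus a margin may shrink as fast as $\max(m^{-1/2},m^{-2/\kappa})$, and no faster. For $\delta$ well below $m^{-1/\kappa}$, it must be much larger than the drift that one hopes to tolerate.

\section{Discussion}
\label{sec:discussion}

Whether TTP can honestly improve the rate of inference depends on the distance. For the Kolmogorov--Smirnov distance and fixed bounded kernels it cannot. For transport costs with $\kappa>2$ it can, and when $n$ and $\ell$ are much larger than $m$, any drift of smaller order than $m^{-1/\kappa}$ leaves a gain.

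Two logarithmic gaps remain. One is the factor $\Lambda^2$ for intermediate drift, and the other is the factor $\log m$ at $\kappa=4$. The boundary case $\kappa=2$ is not covered by our theorems. We have not optimized the constants or run simulations, and the algorithm as stated is conservative. A sharper calibration would be needed for use in a trial. Extensions to $W_p$ with $p>1$, to unbounded outcomes and to covariate-adjusted comparisons are also open.

\appendix
\section{Auxiliary results}

\subsection{Random grids}

For a signed measure $\mu$ of total mass zero, let $\epsilon_j(\mu)=\sum_I|\mu(I)|$, where the sum is over the level-$j$ cells. The following facts are standard, and we include the short proofs.

\begin{lemma}
\label{lem:grid}
Under Assumption~\ref{ass:cost}:
\begin{enumerate}
\item $\|P_i\mu\|\le4\sum_{j=1}^ih_j\epsilon_j(\mu)$ and $\|\mu-P_i\mu\|\le4\sum_{j>i}h_j\epsilon_j(\mu)$.
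\item Let $\hat Q$ be the empirical measure of $N$ independent points whose laws have average $Q$. Then $\E\epsilon_j(\hat Q-Q)\le\sqrt{k_j/N}$ and $\E D(\hat Q,Q)\le C_0N^{-1/\kappa}$.
\item If $\delta=D(Q_c,Q_h)$, then averaging over $U$ gives $\E\epsilon_j(Q_c-Q_h)\le2d\delta/h_j$ and $\E\|P_j(Q_c-Q_h)\|\le(1+4d)\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Two points of a level-$j$ cell are at cost at most $2h_j$, and $h_{j-1}\le2h_j$. Hence $\|P_j\mu-P_{j-1}\mu\|\le4h_j\epsilon_j(\mu)$. Since $P_0\mu=0$ and $\|\mu-P_j\mu\|\to0$, the first part follows by telescoping.

Next, $\Var\hat Q(I)\le Q(I)/N$, so Cauchy--Schwarz bounds $\E\epsilon_j(\hat Q-Q)$ by $\sqrt{k_j/N}$. Since $\kappa>2$, we have $\sum_jh_j\min(2,\sqrt{k_j/N})\le CN^{-1/\kappa}$.

Finally, the level-$j$ grid separates $x$ and $y$ with probability at most
\[
\min\{1,\ d\,2^{j-1}|x-y|_\infty\}\le d\,|x-y|_\infty^s/h_j .
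\]
Take an optimal coupling of $Q_c$ and $Q_h$. Then $\epsilon_j(Q_c-Q_h)$ is at most twice the mass of the separated pairs. After applying $P_j$, an unseparated pair costs nothing, and a separated pair costs at most $|x-y|_\infty^s+4h_j$.
\end{proof}

\subsection{The statistic in one bin}

The lower bound on the mean below goes back to \citet{dgkpp2021}.

\begin{lemma}
\label{lem:bin}
Let $X,X'\sim\Poi(\lambda)$ and $Y,Y'\sim\Poi(\nu)$ be independent, and put $\sigma=\lambda+\nu$. Let $\hat g=|X-Y|+|X'-Y'|-|X-X'|-|Y-Y'|$ and $g=\E\hat g$. Then
\[
\frac{(\lambda-\nu)^2}{|\lambda-\nu|+4\sqrt\sigma+1}\le g\le2\min\{|\lambda-\nu|,(\lambda-\nu)^2\},\qquad
\Var\hat g\le8\min(\sigma,\sigma^2)\le C(\nu^2+g).
\]
\end{lemma}

\begin{proof}
Write $F_z$ and $p_z$ for the distribution and mass functions of $\Poi(z)$. For the bounds on $g$, assume by symmetry that $\lambda\ge\nu$. Expanding each absolute value as a sum of indicators gives $g=2\sum_{x\ge0}\psi(x)^2$, where
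\[
\psi(x)=F_\nu(x)-F_\lambda(x)=\int_\nu^\lambda p_z(x)\,dz .
\]
We have $\sum_x\psi(x)=\lambda-\nu$ and $0\le\psi\le\min(1,\lambda-\nu)$, which gives the upper bound. By Chebyshev's inequality, each $p_z$ in the integral gives mass at least $3/4$ to $[\nu-2\sqrt\lambda,\lambda+2\sqrt\lambda]$. This interval contains at most $\lambda-\nu+4\sqrt\sigma+1$ integers, and Cauchy--Schwarz gives the lower bound.

The function $\hat g$ is $2$-Lipschitz in each count, so the Efron--Stein inequality gives $\Var\hat g\le8\sigma$. Let $R\sim\Poi(2\sigma)$ be the sum of the four counts. Then $|\hat g|\le R$, and $\hat g=0$ if $R\le1$. Hence $\E\hat g^2\le2\E R(R-1)=8\sigma^2$.

For the last inequality, if $\lambda\le3\nu$ then $\sigma^2\le16\nu^2$. Otherwise $\lambda-\nu\ge\sigma/2$, and the lower bound on $g$ gives $g\ge\min(\sigma,\sigma^2)/24$.
\end{proof}

\subsection{Indistinguishable control arms}

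\begin{lemma}
\label{lem:priors}
Fix $Q_h$ and $Q_t$, and let $\Pi_0,\Pi_1$ be priors for $Q_c$. Suppose that $D(Q_c,Q_h)\le\delta$ under $\Pi_0$ and $D(Q_c,Q_h)\ge\delta+2b$ under $\Pi_1$, almost surely. Suppose also that the two marginal laws of the current control sample are within $1/4$ in total variation. Then:
\begin{enumerate}
\item every honest ball has $\Pr_{\Pi_0}\{\hat R\ge b\}\ge1/4$;
\item $\theta^*(\delta)\ge\delta+2b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau_0=Q_t-Q_h$, so that $\|\tau-\tau_0\|=D(Q_c,Q_h)$. Consider the event
\[
E=\big\{\hat R<b,\ \|\hat\tau-\tau_0\|\le\delta+\hat R\big\}.
\]
Under $\Pi_1$, the event $E$ implies $\|\hat\tau-\tau\|\ge2b-\hat R>\hat R$. Thus $\Pr_{\Pi_1}(E)\le\alpha$ and $\Pr_{\Pi_0}(E)\le\alpha+1/4$. Under $\Pi_0$, coverage together with $\hat R<b$ implies $E$. Therefore $\Pr_{\Pi_0}\{\hat R<b\}\le2\alpha+1/4\le3/4$.

If $\theta\le\delta+2b$, a level-$\alpha$ test merges with probability at most $\alpha$ under $\Pi_1$. It then merges with probability at most $1/2$ under $\Pi_0$.
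\end{proof}

\subsection{Matching moments}

Moment matching is a standard route to lower bounds for Poisson mixtures; see \citet{wu2016}. We need an explicit pair in which one variable is nonnegative and has a small mean.

\begin{lemma}
\label{lem:moments}
Let $a\ge12$ and let $L\ge1$ be an integer. There are random variables $T^0\in[0,aL^2]$ and $T^1\in[-1,aL^2]$ with equal moments of orders $1,\dots,L+1$, such that
\[
\Pr\{T^1=-1\}\ge1/8,\qquad\E T^0\le3/a,\qquad\E(T^0)^2\le2L .
\]
\end{lemma}

\begin{proof}
Put $t_i=ai^2$, $q(t)=\prod_{i=1}^L(1-t/t_i)$ and $V(t)=t(t^2-1)q(t)$. Let $\mu$ put mass $1/V'(z)$ at each of the $L+3$ roots $z$ of $V$. This is a multiple of a divided difference, so it annihilates polynomials of degree at most $L+1$.

We have $\mu\{0\}=-1$ and $\mu\{\pm1\}=1/(2q(\pm1))>0$, with $q(-1)\le e^{2/a}\le2$. Also,
\[
|t_iq'(t_i)|=\prod_{i'\ne i}\Big|1-\frac{i^2}{i'^2}\Big|=\frac{(L-i)!\,(L+i)!}{2\,(L!)^2}\ge\frac12 .
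\]
Hence $|\mu\{t_i\}|\le2/(t_i^2-1)\le3/t_i^2$. The positive and negative parts $\mu_+$ and $\mu_-$ have the same total mass, which is at most $2$. Let $T^1$ and $T^0$ have laws $\mu_+/2$ and $\mu_-/2$, with the remaining mass placed at zero. Then $\E T^0\le\frac32\sum_it_i^{-1}\le3/a$ and $\E(T^0)^2\le3L/2$.
\end{proof}

\section{Main proofs}

\subsection{Proof of Proposition~\ref{prop:limits}}
\label{pf:limits}

We apply Lemma~\ref{lem:priors} with $\delta=0$, $Q_h=Q$ and $\Pi_0$ concentrated at $Q$.

In the first case, let $\Pi_1$ be concentrated at the law with density $1+(f-\E_Qf)/(8\sqrt m)$ with respect to $Q$. Its distance from $Q$ is at least $2b$. The chi-square divergence between the $m$-fold products is at most $e^{1/64}-1$, so their total variation distance is below $1/4$.

In the second case, let $Q_c$ be the random measure $Q^{4m^2}$. Sampling $m$ points from it repeats an index with probability at most $1/8$. Given no repeat, the sample is i.i.d.\ from $Q$. Let $\Pi_1$ be this prior conditioned on $D(Q_c,Q)\ge2b$. Conditioning adds at most $1/8$ to the total variation distance. \qed

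\subsection{Proof of Theorem~\ref{thm:fusion}}
\label{pf:fusion}

Extend the data to infinite sequences, so that the Poisson subsamples always exist. The actual procedure differs from this idealized one with probability at most $4/m$, by Chebyshev's inequality. It then returns the valid bound $1$. Since $4/m\le4\varrho_m$, it suffices to analyze the idealized procedure.

Write $u_I=Q_c(I)$, $w_I=Q_h(I)$ and $\epsilon_j=\epsilon_j(Q_c-Q_h)$. Given $U$ and the counts $H_j$, the four counts in all level-$j$ bins are independent Poisson variables. In a bin of cell $I$ their means are $\lambda=Mu_I/\omega_I$ and $\nu=Mw_I/\omega_I$. Let $G_j$ be the conditional mean of $\hat G_j$. Each $\Phi_j$ is nondecreasing and concave with $\Phi_j(0)=0$, and is therefore subadditive.

\paragraph{Step 1: the splitting numbers.}
Let $j>j_*$. A level-$a$ cell contains $k_j/k_a$ cells of level $j$, so $\sum_I(1+H_j(I_a))\le2k_j^2/k_a$. Since $\kappa>2$, the total number of bins satisfies
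\begin{equation}
K_j:=\sum_I\omega_I\le3k_j+2k_j\sum_{a\ge j_*}(h_a/h_*)^{\kappa-2}\le Ck_j .
\label{eq:bins}
\end{equation}
For $j\le j_*$ we have $K_j=k_j$. If $H\sim\mathrm{Bin}(k,w)$, then $\E(1+H)^{-1}\le1/(kw)$. Hence, for $j>j_*$ and $j_*\le a\le j$,
\begin{equation}
\E\big[\omega_I^{-1}\mid U\big]\le\frac1{k_jw_I},\qquad
\E\big[\omega_I^{-1}\mid U\big]\le\frac{(h_a/h_*)^2}{k_*\,w_{I_a}} .
\label{eq:inverse}
\end{equation}

\paragraph{Step 2: $G_j$ controls the discrepancy at level $j$.}
Summing over bins gives $\sum|\lambda-\nu|=M\epsilon_j$ and $\sum(\lambda+\nu)=2M$. By Lemma~\ref{lem:bin} and Cauchy--Schwarz,
\[
(M\epsilon_j)^2\le G_j\big(M\epsilon_j+4\sqrt{2MK_j}+K_j\big).
\]
Solving this inequality, and using \eqref{eq:bins} and $\epsilon_j\le2$, we obtain
\begin{equation}
\epsilon_j\le C\,\Phi_j(G_j).
\label{eq:control}
\end{equation}

\paragraph{Step 3: the noise.}
Put $v_j^2=\min(m,m^2/k_j)$, which is at least $1$ for $j\le J$. By Lemma~\ref{lem:bin}, the conditional variance of $\hat G_j$ is at most $C(A_j+G_j)$, where $A_j=m$ for $j\le j_*$ and $A_j=M^2\sum_Iw_I^2/\omega_I$ for $j>j_*$. The first bound in \eqref{eq:inverse} gives $\E A_j\le v_j^2$.

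Let $\Xi_j=(|\hat G_j-G_j|-G_j/2)_+$. For $x,b\ge0$ and $v>0$, we have $(x-b)_+\le v+x^2/(4b+4v)$. Therefore
\[
\E\,\Xi_j\le v_j+C\,\E\frac{A_j+G_j}{2G_j+4v_j}\le Cv_j .
\]
Since $v_j(k_j+\sqrt{mk_j})\le2m\sqrt{k_j}$, Jensen's inequality gives $\E\Phi_j(\Xi_j)\le Ck_j^{1/4}m^{-1/2}$. As $k_J\le m^2$,
\begin{equation}
\E\sum_{j=1}^Jh_j\Phi_j(\Xi_j)\le Cm^{-1/2}\sum_{j=1}^Jk_j^{1/4-1/\kappa}\le C\varrho_m .
\label{eq:noise}
\end{equation}
By the definition of $\Xi_j$, we also have
\begin{equation}
G_j\le2\hat G_j^++2\Xi_j,\qquad\hat G_j^+\le\tfrac32G_j+\Xi_j .
\label{eq:twosided}
\end{equation}

For the coarse levels, let $\xi_i=\|P_i\{(Q_c^m-Q_h^\ell)-(Q_c-Q_h)\}\|$, so that $\xi_0=0$. For $1\le i\le j_*$, Lemma~\ref{lem:grid} gives
\begin{equation}
\E\xi_i\le C\sum_{j\le i}h_j\sqrt{k_j/m}\le Ch_*(h_*/h_i)^{\kappa/2-1}=Ce_i(h_*/h_i)^\eta .
\label{eq:plugin}
\end{equation}
In particular, $\E\sum_{i=1}^{j_*}\xi_i/e_i\le C$.

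\paragraph{Step 4: validity.}
Apply Markov's inequality twice. With probability at least $1-\alpha/4$, we have $\xi_i\le Ce_i$ for all $i\le j_*$, and $\sum_jh_j\Phi_j(\Xi_j)\le C\varrho_m$. On this event, Lemma~\ref{lem:grid}, \eqref{eq:control} and \eqref{eq:twosided} show that, for every $i\le j_*$,
\[
\delta\le\|P_i(Q_c^m-Q_h^\ell)\|+Ce_i+C\sum_{j=i+1}^Jh_j\Phi_j(\hat G_j^+)+C\varrho_m+Ch_J .
\]
Hence $\delta\le\hat\theta$ if $C_1$ is large enough.

\paragraph{Step 5: the effect of drift.}
We claim that
\begin{equation}
\E G_j\le Cm\delta/h_j\quad(j\le j_*),\qquad\qquad\E G_j\le Cm\delta/h_*\quad(j>j_*).
\label{eq:drift}
\end{equation}
The first bound follows from $G_j\le2M\epsilon_j$ and Lemma~\ref{lem:grid}. The second is the key estimate, since its denominator is $h_*$ and not the smaller $h_j$.

Fix $j>j_*$ and $U$, and put $t_I=u_I-w_I$. Lemma~\ref{lem:bin} gives
\[
\E[G_j\mid U]\le2M\sum_I|t_I|\,x_I,\qquad x_I=\min\big\{1,\ M|t_I|\,\E[\omega_I^{-1}\mid U]\big\}.
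\]
Consider the cells with $t_I\ne0$. Say that $I$ has \emph{type} $a$ if $a$ is the smallest index in $\{j_*,\dots,j\}$ with $t_I>2w_{I_a}$. Recall that $M\le Ck_*$.

If $I$ has no type, then $|t_I|\le2w_I$. The second bound in \eqref{eq:inverse}, with $a=j$, gives $x_I\le C(h_j/h_*)^2$. For these cells, $\sum|t_I|\le\epsilon_j$.

If $I$ has type $a$, then $x_I\le C(h_a/h_*)^2$. For $a=j_*$ this is trivial. For $a>j_*$ it follows from $0<t_I\le2w_{I_{a-1}}$ and \eqref{eq:inverse} at level $a-1$. Now let $A$ be a level-$a$ cell containing a cell $I$ of type $a$. Then $u_A\ge t_I>2w_A$, so
\[
\sum_{I'\subset A\text{ of type }a}t_{I'}\le u_A\le2(u_A-w_A).
\]
Summing over $A$, the cells of type $a$ satisfy $\sum t_I\le2\epsilon_a$. Altogether,
\[
\E[G_j\mid U]\le Cm\sum_{a=j_*}^j(h_a/h_*)^2\,\epsilon_a .
\]
Average over $U$, using $\E\epsilon_a\le2d\delta/h_a$ and $\sum_{a\ge j_*}h_a\le Ch_*$. This proves \eqref{eq:drift}.

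\paragraph{Step 6: summing over levels.}
By Lemma~\ref{lem:grid}, \eqref{eq:noise}, \eqref{eq:twosided}, \eqref{eq:plugin} and Jensen's inequality, every fixed $i\le j_*$ satisfies
\[
\E\hat\theta\le C\Big\{h_J+\varrho_m+\delta+e_i+\sum_{j=i+1}^Jh_j\Phi_j(\E G_j)\Big\}.
\]
Here $h_J\le C(\ell^{-1/\kappa}+\varrho_m)$. Put $y=\delta/h_*$. If $y=0$, take $i=0$. If $y>1$, take $i=j_*$ and use $\Phi_j\le1$, so that the last two terms are at most $Ch_*\le C\delta$.

Now suppose $0<y\le1$, and take $i=\max\{0,\ j_*-\lceil\log_2(1/y)/(s\eta)\rceil\}$. Then $e_i\le\delta$ and $j_*-i\le C\log(e/y)$. By \eqref{eq:drift} and $k_j/m\le(h_*/h_j)^\kappa$,
\[
h_j\Phi_j(\E G_j)\le
\begin{cases}
C\big\{\delta+\sqrt{\delta h_*}\,(h_*/h_j)^\eta\big\},&j\le j_*,\\[2pt]
C\,h_j\min\big\{1,\ \sqrt y\,(h_*/h_j)^{\kappa/2}\big\},&j>j_* .
\end{cases}
\]
The levels $i<j\le j_*$ contribute at most $Ch_*\{y\log(e/y)+\sqrt y\}\le Ch_*y^{1/\kappa}$. Split the remaining sum where $h_j$ crosses $h_*y^{1/\kappa}$. Because $\kappa>2$, both parts are geometric sums bounded by $Ch_*y^{1/\kappa}$. Finally, $h_*\le Cm^{-1/\kappa}$ gives $h_*y^{1/\kappa}\le C(\delta/m^{1-1/\kappa})^{1/\kappa}$. \qed

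\subsection{Proof of Theorem~\ref{thm:upper}}
\label{pf:upper}

Let $Q_f=(mQ_c+\ell Q_h)/(m+\ell)$, so that $D(Q_f,Q_c)\le D(Q_c,Q_h)$. By Lemma~\ref{lem:grid}, Markov's inequality and Theorem~\ref{thm:fusion}, each of the inequalities
\[
D(Q_t^n,Q_t)\le\beta_n,\quad D(Q_c^m,Q_c)\le\beta_m,\quad D(Q_f^{m+\ell},Q_f)\le\beta_{m+\ell},\quad D(Q_c,Q_h)\le\hat\theta
\]
fails with probability at most $\alpha/4$. When all four hold, both candidate balls in Algorithm~\ref{alg:ttp} contain $\tau$. This proves \eqref{eq:honest}.

The radius is $\hat R=\beta_n+\min\{\beta_m,\beta_{m+\ell}+\hat\theta\}$. If $\ell<2m$ or $\delta>m^{-1/\kappa}$, then $N(\delta)\le2m$ and the bound $\beta_m$ suffices. Otherwise $\delta\le(\delta/m^{1-1/\kappa})^{1/\kappa}$, and Theorem~\ref{thm:fusion} gives
\[
\E\hat R\le Cn^{-1/\kappa}+C\min\Big\{m^{-1/\kappa},\ \ell^{-1/\kappa}+\varrho_m+\big(\delta/m^{1-1/\kappa}\big)^{1/\kappa}\Big\}.
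\]
This is the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{pf:lower}

Let $\mathcal R$ denote the supremum in the theorem. We bound it below by each term in turn.

\paragraph{Step 1: estimation error.}
Given $N_0\ge1$, let $k$ be the smallest power of $2^d$ with $k\ge2N_0$, and put $h=k^{-1/\kappa}$. Divide $\cX$ into $k$ equal cubes. In each, mark the two points obtained by moving the center a quarter of a side in either direction along the first axis. For $z\in\{0,1\}^k$, let $Q_z$ put mass $1/k$ on the point of cube $i$ selected by $z_i$. With $\mathrm{Ham}$ denoting Hamming distance,
\[
\frac{h}{2k}\,\mathrm{Ham}(z,z')\le D(Q_z,Q_{z'})\le h .
\]

Let $z$ be uniform, and suppose the data depend on $z$ only through at most $N_0$ draws from $Q_z$. At least half of the coordinates are then unseen. Any estimate of $z$ therefore errs in at least $k/4$ coordinates with probability at least $1/2$. Apply this to the $z$ whose treatment effect is nearest to $\hat\tau$. It follows that $\|\hat\tau-\tau\|\ge h/16$ with probability at least $1/2$. By honesty, $\hat R\ge h/16$ with probability at least $1/4$.

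We use this three times, keeping the unspecified distributions fixed:
\begin{itemize}
\item $Q_t=Q_z$ and $N_0=n$, with $Q_c=Q_h$;
\item $Q_c=Q_h=Q_z$ and $N_0=m+\ell$;
\item if $\delta>0$, $Q_c=Q_z$, $Q_h=Q_{(0,\dots,0)}$ and $N_0=\max(m,\delta^{-\kappa})$.
\end{itemize}
In each case the drift is at most $\delta$. Hence
\begin{equation}
\mathcal R\ge c\max\big\{n^{-1/\kappa},\ (m+\ell)^{-1/\kappa},\ \min(\delta,m^{-1/\kappa})\big\}.
\label{eq:low1}
\end{equation}

\paragraph{Step 2: exact agreement.}
Let $Q$ be uniform on $\cX$. Any measure with $N_0$ atoms is at distance at least $cN_0^{-1/\kappa}$ from $Q$, because cubes of volume $1/(2N_0)$ centered at the atoms cover at most half of $\cX$. Both cases of Proposition~\ref{prop:limits} apply, the first with $f(x)=x_1$. They give
\begin{equation}
\mathcal R\ge c\max\{m^{-1/2},\ m^{-2/\kappa}\}.
\label{eq:low2}
\end{equation}

By \eqref{eq:low1} and \eqref{eq:low2}, it remains to treat $0<\delta<m^{-1/\kappa}$ with $m$ larger than a constant $m_0$, and to show that
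\begin{equation}
\mathcal R\ge c\,\big(m^{1-1/\kappa}\Lambda^2/\delta\big)^{-1/\kappa}.
\label{eq:low3}
\end{equation}

\paragraph{Step 3: priors for positive drift.}
We choose large constants $C_2$, $C_3$ and $m_0$, in that order. Put $x=\delta m^{1+1/\kappa}$ and $L=\lceil C_2\log(e+x)\rceil$. Let $k$ be the smallest power of $2^d$ such that
\[
k\ge C_3\,m^{1-1/\kappa}L^2/\delta=C_3\,m^2L^2/x .
\]
Put $h=k^{-1/\kappa}$ and $p=m/k$. Then \eqref{eq:low3} is equivalent to $\mathcal R\ge ch$. Since $\delta<m^{-1/\kappa}$, we have $k\ge C_3mL^2$, so we may assume $pL\le1/500$. Also, $kp^2=m^2/k\le x$.

Apply Lemma~\ref{lem:moments} with $a=1/(16pL)$, and write $A=aL^2=L/(16p)$. Let $K$ be the smallest power of $2^d$ with $K\ge2A(L+2)$. Then $K\ge4A$ and $K/k\le2^dL^2/m$. The last quantity is at most $1$ for $m\ge m_0$.

Divide $\cX$ into $k$ equal cubes, grouped into cubic \emph{blocks} of $K$ cubes each. The \emph{core} of a cube is the concentric open cube of half its volume. The \emph{reservoir} of a block is the part of the block outside all cores. Let $Q_h$ and $Q_t$ be uniform on $\cX$. For $b\in\{0,1\}$, draw $T_1,\dots,T_k$ independently from the law of $T^b$. Give $Q_c$ the density
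\[
1+T_i\ \text{ on core }i,\qquad\qquad\Big(1-\frac1K\sum_{i\in B}T_i\Big)_+\ \text{ on the reservoir of block }B .
\]
If $\sum_{i\in B}T_i\le K$ in every block, then $Q_c$ is a probability measure and gives each block the same mass as $Q_h$.

We first bound the probability that a reservoir runs low. Bennett's inequality \citep[Theorem 2.9]{boucheron2013} implies the following. For independent centered variables bounded above by $A$, with total variance at most $V$, the sum exceeds $z>0$ with probability at most $(eV/(Az))^{z/A}$.

Consider at most $K$ independent variables, each distributed as $T^0$ or $T^1$. Each has mean in $[0,1/4]$ and variance at most $2L$, and $K-A\ge3K/4$. Taking $z=K/2$ and $V=2LK$ gives
\begin{equation}
\Pr\Big\{\sum T_i>K-A\Big\}\le(64ep)^{K/(2A)}\le Cp^2e^{-L},
\label{eq:reservoir}
\end{equation}
because $64ep\le e^{-1}$ and $K/(2A)\ge L+2$.

\paragraph{Step 4: the two mixtures are close.}
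Observe a Poisson process with intensity $2mQ_c$. The counts in the cores and reservoirs are sufficient. Their means are $p(1+T_i)$ and $p(K-\sum_{i\in B}T_i)_+$.

Change the laws of $T_1,\dots,T_k$ from that of $T^0$ to that of $T^1$, one at a time. At step $i$, condition on all the other variables. Outside an event bounded by \eqref{eq:reservoir}, the others in the same block sum to at most $K-A$. The reservoir count is then the sum of a $\Poi(p(A-T_i))$ variable and an independent Poisson variable whose law does not involve $T_i$. It therefore suffices to compare the two laws of the pair
\[
\big(\Poi(p(1+T_i)),\ \Poi(p(A-T_i))\big).
\]

The sum $R$ of this pair is $\Poi(p(1+A))$, whatever the value of $T_i$. Given $R=r$, the first count is binomial with $r$ trials and success probability $(1+T_i)/(1+A)$. Its mass function is a polynomial of degree at most $r$ in $T_i$. The two mixtures thus coincide when $r\le L+1$.

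For larger $r$, expand the mass function to first order at $T_i=0$. The constant and linear terms cancel between the two mixtures. The second derivative in $T_i$ has $\ell_1$ norm at most $4r(r-1)/(1+A)^2$, and both second moments are at most $2L$. The conditional total variation distance is therefore at most $4Lr(r-1)/(1+A)^2$. Averaging over $R$ gives the bound
\[
\frac{4L}{(1+A)^2}\,\E\big[R(R-1)\mathbf 1\{R\ge L+2\}\big]=4Lp^2\Pr\{R\ge L\}\le4Lp^2e^{-L}.
\]
The last inequality uses $\E R\le L/8$ and the Chernoff bound $\Pr\{R\ge L\}\le(e\,\E R/L)^L$.

Summing over the $k$ steps, the two Poisson mixtures are within $CLkp^2e^{-L}\le CLxe^{-L}$ in total variation. For $C_2$ large, this is at most $1/100$. By \eqref{eq:reservoir}, we may also require that, under each prior, $Q_c$ fails to be a probability measure with probability at most $1/100$.

\paragraph{Step 5: the drift under each prior.}
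When $b=0$, all $T_i$ are nonnegative. By Markov's inequality, $k^{-1}\sum_iT_i\le300/a$ with probability at least $0.99$. The excess mass in the cores can be returned to the reservoirs of the same blocks, at a cost of at most $(K/k)^{1/\kappa}$ per unit mass. Thus, for $C_3$ large,
\[
D(Q_c,Q_h)\le\frac{150}{a}\Big(\frac Kk\Big)^{1/\kappa}\le C\,\frac{m^{1-1/\kappa}L^{1+2/\kappa}}{k}\le\delta .
\]

When $b=1$, at least $k/16$ cores have $T_i=-1$, except with probability $C/k$. Let $O$ be the union of these empty cores, and put $f(y)=\inf_{y'\notin O}|y-y'|_\infty^s$. Then $f\in\cF$, $\int f\,dQ_c=0$ and $\int f\,dQ_h\ge c_0h$, where $c_0>0$ depends only on $(d,s)$. Hence $D(Q_c,Q_h)\ge c_0h$.

Let $\Pi_0$ and $\Pi_1$ be the two priors conditioned on these respective events, and on $Q_c$ being a probability measure. The Poisson process then supplies $m$ i.i.d.\ observations, except with probability at most $2/m$. The marginal laws of the current control sample are therefore within
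\[
4/100+C/k+4/m\le1/4
\]
in total variation, for $m\ge m_0$.

If $\delta\le c_0h/2$, Lemma~\ref{lem:priors} gives $\mathcal R\ge c_0h/16$. If $\delta>c_0h/2$, then \eqref{eq:low1} gives $\mathcal R\ge c\delta\ge ch$. This proves \eqref{eq:low3}, and hence the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:margin}}
\label{pf:margin}

Merge when $\hat\theta<\theta$. By Theorem~\ref{thm:fusion}, this test has level $\alpha$. By the same theorem and Markov's inequality, it merges with probability at least $3/4$ when the drift is at most $\delta$ and $\theta\ge CN(\delta)^{-1/\kappa}$.

For the lower bound, $\theta^*(\delta)\ge\delta$, since the null and the alternative would otherwise overlap. This settles the case $\delta=m^{-1/\kappa}$. The priors behind \eqref{eq:low2} and the second part of Lemma~\ref{lem:priors} give
\[
\theta^*(\delta)\ge\theta^*(0)\ge c\max\{m^{-1/2},m^{-2/\kappa}\}.
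\]
This settles the cases $\delta=0$ and $m<m_0$. In the remaining case, take $h$ as in Appendix~\ref{pf:lower}. Either $\delta>c_0h/2$, or the priors constructed there give $\theta^*(\delta)\ge c_0h$. In both cases $\theta^*(\delta)\ge c_0h/2$. Since $\ell\ge m^2$, these bounds together give $\theta^*(\delta)\ge c\bar N(\delta)^{-1/\kappa}$. \qed

\begin{thebibliography}{99}\small

\bibitem[Baraud(2004)]{baraud2004}
Y.~Baraud. Confidence balls in Gaussian regression. \emph{Annals of Statistics}, 32, 2004.

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Canonne et~al.(2022)]{canonne2022}
C.~Canonne, A.~Jain, G.~Kamath and J.~Li. The price of tolerance in distribution testing. \emph{COLT}, 2022.

\bibitem[Chen et~al.(2021)]{chen2021}
S.~Chen, B.~Zhang and T.~Ye. Minimax rates and adaptivity in combining experimental and observational data. arXiv preprint, 2021.

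\bibitem[Deng et~al.(2017)]{deng2017}
S.~Deng, W.~Li and X.~Wu. Wasserstein identity testing. arXiv preprint, 2017.

\bibitem[Deo and Randrianarisoa(2023)]{deo2023}
N.~Deo and T.~Randrianarisoa. On adaptive confidence sets for the Wasserstein distances. \emph{Bernoulli}, 29, 2023.

\bibitem[Diakonikolas et~al.(2021)]{dgkpp2021}
I.~Diakonikolas, T.~Gouleakis, D.~Kane, J.~Peebles and E.~Price. Optimal testing of discrete distributions with high probability. \emph{STOC}, 2021.

\bibitem[Diakonikolas and Kane(2016)]{dk2016}
I.~Diakonikolas and D.~Kane. A new approach for testing properties of discrete distributions. \emph{FOCS}, 2016.

\bibitem[Do~Ba et~al.(2011)]{doba2011}
K.~Do~Ba, H.~L.~Nguyen, H.~N.~Nguyen and R.~Rubinfeld. Sublinear time algorithms for earth mover's distance. \emph{Theory of Computing Systems}, 48, 2011.

\bibitem[Dudley(1969)]{dudley1969}
R.~M.~Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Annals of Mathematical Statistics}, 40, 1969.

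\bibitem[Indyk and Thaper(2003)]{indyk2003}
P.~Indyk and N.~Thaper. Fast image retrieval via embeddings. \emph{Workshop on Statistical and Computational Theories of Vision}, 2003.

\bibitem[Kania et~al.(2025)]{kania2025}
L.~Kania, T.~Manole, L.~Wasserman and S.~Balakrishnan. Testing imprecise hypotheses. arXiv preprint, 2025.

\bibitem[Kimura and Tamano(2026)]{kimura2026}
Y.~Kimura and S.~Tamano. Error-controlled borrowing from external data using Wasserstein ambiguity sets. arXiv:2602.20503, 2026.

\bibitem[Kopp-Schneider et~al.(2020)]{kopp2020}
A.~Kopp-Schneider, S.~Calderazzo and M.~Wiesenfarth. Power gains by using external information in clinical trials are typically not possible when requiring strict type I error control. \emph{Biometrical Journal}, 62:361--374, 2020.

\bibitem[Li et~al.(2020)]{li2020}
W.~Li, F.~Liu and D.~Snavely. Revisit of test-then-pool methods and some practical considerations. \emph{Pharmaceutical Statistics}, 19, 2020.

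\bibitem[Niles-Weed and Rigollet(2022)]{nilesweed2022}
J.~Niles-Weed and P.~Rigollet. Estimation of Wasserstein distances in the spiked transport model. \emph{Bernoulli}, 28, 2022.

\bibitem[Robins and van~der~Vaart(2006)]{robins2006}
J.~Robins and A.~van~der~Vaart. Adaptive nonparametric confidence sets. \emph{Annals of Statistics}, 34, 2006.

\bibitem[Tang and Yang(2023)]{tang2023}
R.~Tang and Y.~Yang. Minimax nonparametric two-sample test under adversarial losses. \emph{AISTATS}, 2023.

\bibitem[Viele et~al.(2014)]{viele2014}
K.~Viele et~al. Use of historical control data for assessing treatment effects in clinical trials. \emph{Pharmaceutical Statistics}, 13, 2014.

\bibitem[Weed and Bach(2019)]{weed2019}
J.~Weed and F.~Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli}, 25, 2019.

\bibitem[Wu and Yang(2016)]{wu2016}
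Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory}, 62, 2016.

\bibitem[Yang et~al.(2026)]{yang2026}
L.~Yang, X.~Liu and R.~J.~Evans. Data fusion with distributional equivalence test-then-pool. arXiv:2603.11867, 2026.

\end{thebibliography}
\end{document}
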